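\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The Price of Information Asymmetry in Principal-Agent Queues with Task Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal sends tasks to heavily loaded agents, each of whom works faster on tasks that interest him. We ask what she loses by not knowing these interests. She may only offer menus of waiting tasks, from which an agent irrevocably claims the one he likes best. We assume a fixed number of agents with a common, smooth, increasing service-rate function, Poisson arrivals, geometric service, a symmetric, positive, Lipschitz density of interests, and a uniformly distributed task importance that is independent of the interests. We show that menus attain the full-information capacity, and we determine the price in delay up to logarithmic factors. At load $1-\epsilon$, the least importance-weighted sojourn time grows as $\epsilon^{-5/8}$, whereas an informed principal pays $O(\log(1/\epsilon))$. The least mean number of unassigned tasks compatible with stability grows as $\epsilon^{-3/4}$. The lower bounds hold for all adaptive menu policies. The matching policies keep groups of unimportant tasks waiting, as markers on the agents' hidden scales of interest.
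\end{abstract}

\begin{IEEEkeywords}
Heavy traffic, information asymmetry, principal-agent problem, queuing
\end{IEEEkeywords}

\section{Introduction}

People who receive more requests than they can promptly handle must choose among them, and their choices follow their own interests. Sharma, Jagannathan and Varshney \cite{SJV} modeled this as a principal-agent problem on priority queues, as a step toward fundamental limits for communication among overloaded people. A principal sends tasks to agents, and her cost is the sojourn time of a task weighted by its importance to her. Interest affects an agent in two ways: he takes up interesting tasks first, and he does them faster.

The two effects are analyzed separately in \cite{SJV}, under memoryless routing. The first is a source of loss. The second is useful when interests are diverse, because each task can go to someone who likes it. However, that analysis finds the benefit only for a principal who has information about the realized interests. It leaves open the basic question about information asymmetry: how well can a principal do if she is never told anyone's interest in any task?

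\subsection{Communication through menus}

When both effects are present, the first can be used to exploit the second. We combine them by letting the principal show an agent a menu of unassigned tasks. The agent claims his favorite, and the claim is final. There are no payments and no reports. The principal learns only which task was chosen and, later, when it was finished.

Under the symmetry and smoothness assumptions of Section~\ref{sec:model}, we find the capacity of this system and, up to logarithmic factors, its optimal delay.
\begin{itemize}
\item Information asymmetry costs nothing in throughput. The system can be kept stable at a fraction $1-\epsilon$ of the full-information capacity, for every small $\epsilon>0$.
\item The optimal cost then grows as $\epsilon^{-5/8}$, against $O(\log(1/\epsilon))$ with full information.
\item The smallest pool of unassigned tasks that permits stability grows as $\epsilon^{-3/4}$. Equivalently, a pool of $L$ tasks forfeits a fraction of about $L^{-4/3}$ of capacity.
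\end{itemize}
The exponents arise because a choice compares tasks on one agent's scale, whereas routing must compare the scales of different agents. These can be related only statistically. The principal can retain what she has learned by keeping calibrated tasks waiting, but each use of such tasks consumes some of them.

The closest earlier work on allocation by choice concerns picking sequences for a fixed set of items \cite{BL,KNW}. For two agents with independent rankings and Borda utilities, Kalinowski, Narodytska and Walsh \cite{KNW} show that alternation is the best picking sequence. On $L$ items it loses a fraction of order $1/L$ of the optimal welfare. Our faster rate comes from carrying calibration across a stream of tasks. Benad\`e, Halpern and Psomas \cite{BHP} use remembered items as benchmarks in online fair division, but their agents report comparisons without having to take the item. Queues with hidden task types are studied in \cite{MX,SGMV}, where types are learned from inspections or attempted service. Incentives in task allocation are studied in \cite{HN,High}. We are not aware of earlier bounds on the delay needed to approach capacity by irrevocable choices.

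Several of our tools are borrowed. That resolution $\delta$ costs $\delta^2$ in efficiency is familiar from auctions with bounded communication \cite{BNS}. The lower bound is a two-point argument in the style of Ziv and Zakai \cite{ZZ}. The policy combines the Nelson--Aalen estimator \cite{Aalen} with estimation from relative measurements on a graph \cite{BH}, using the P\'olya urn flow of Levin and Peres \cite{LP}.

\section{System Model and Notation}
\label{sec:model}

There are $n\ge2$ agents. Time is slotted, and the numbers of arrivals per slot are i.i.d.\ Poisson with mean $\lambda$. A task has an importance $X$, uniform on $[0,1]$, and an independent vector $\mathbf Y=(Y_1,\dots,Y_n)$ of interests, with density $f$ on $[0,1]^n$. Tasks are i.i.d. In each slot in which agent $i$ works on a task, he finishes it with probability $\mu(Y_i)$. We assume throughout:
\begin{itemize}
\item[(A1)] $f$ is symmetric in its arguments, Lipschitz, and bounded away from zero.
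\item[(A2)] $\mu:[0,1]\to(0,1)$ is continuously differentiable, with $\mu'>0$.
\end{itemize}
Interests may thus be independent, positively correlated or negatively correlated.

Unassigned tasks form the \emph{pool}. In an \emph{offer}, the principal names an agent $i$ and a nonempty subset of the pool, the \emph{menu}. The agent \emph{claims} the task of the menu with the largest $Y_i$, and from then on only he can serve it. A menu with one task is ordinary routing.

In each slot, tasks arrive, the principal makes any number of successive offers, and each agent then works on at most one task that he has claimed. As in the service-rate model of \cite{SJV}, service is preemptive resume, and its order follows the principal's wishes. A \emph{policy} is any causal, possibly randomized rule for the offers and the order of service. It may use $\lambda$, $f$, $\mu$, and the observed arrivals, importances, claims and completions. It does not observe the interests.

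The cost of a policy is
\begin{equation}
C=\limsup_{t\to\infty}\frac1{\lambda t}\sum_{\tau\le t}\E[\text{total importance of the tasks present in slot }\tau].
\end{equation}
In steady state, Little's law makes this the mean importance-weighted sojourn time of \cite{SJV}. Let $L$ be the upper limit of the time average of the expected pool size at the ends of slots. A policy is \emph{stable} if the time average of the expected number of tasks present is bounded. We put
\begin{equation}
\lambda^*=\frac{n}{\E[1/\mu(\max_iY_i)]},\qquad \lambda=(1-\epsilon)\lambda^*.
\end{equation}

Asymptotic notation refers to $\epsilon\downarrow0$, with constants depending only on $n,f,\mu$. The notation $\tilde O$ also hides powers of $\log(1/\epsilon)$. An event has \emph{overwhelming probability} if it fails with probability $O(\epsilon^k)$ for every $k$. We use Kingman's bound \cite{King}: a random walk with i.i.d.\ steps of mean $-d<0$ and variance $w$ has expected supremum at most $w/(2d)$.

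\section{Limits of principal-agent communication through menus}

\subsection{What an offer reveals}

Call $T_{ji}=-\log Y_{ji}$ the \emph{reluctance} of agent $i$ toward task $j$. An agent claims the task of least reluctance, and that reluctance is the \emph{value} of the offer. The \emph{floor} $a_{ji}$ of a task in the pool is the largest value of the past offers to $i$ that included it, or $0$ if there were none.

The \emph{record} consists of the principal's observations and random choices, the values of all past offers, and the service times of all claimed tasks. It contains more than the principal knows, and is used only in the analysis. Define
\[
\gamma_i(\mathbf a)=-\frac{\partial}{\partial a_i}\log\P(\mathbf T>\mathbf a),
\]
where the inequality is coordinatewise.

\begin{lem}
\label{lem:offer}
(i) Given the record, the vectors $\mathbf T_j$ of the tasks in the pool are independent, and $\mathbf T_j$ has the prior law conditioned on $\mathbf T_j>\mathbf a_j$.

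(ii) $\gamma_i$ lies between two positive constants and has Lipschitz constant $O(e^{-x})$ on $[x,\infty)^n$. The hazard rate of $T_1$ given $T_2,\dots,T_n$ also lies between positive constants and is uniformly Lipschitz.

(iii) Let finitely many independent variables have hazard rates $g_j$. Let their minimum $V$ be attained at $j^*$, and put $z_j=\int_0^Vg_j$. For real $w_j$ and bounded $\psi$,
\begin{align}
\E\exp\Big(w_{j^*}-\sum_j(e^{w_j}-1)z_j\Big)&=1,\label{eq:exp}\\
\E[\psi(V)\ind\{j^*=j\}]&=\E\int_0^V\psi g_j.\label{eq:comp}
\end{align}
For \eqref{eq:comp}, only the $j$th variable needs to have a hazard rate.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

In an offer to agent $i$, the hazard rate $g_j(u)$ given the record is zero for $u\le a_{ji}$. For larger $u$ it is $\gamma_i$ evaluated at $\mathbf a_j$ with its $i$th coordinate replaced by $u$.

\subsection{Capacity and waste}

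The mean service time at reluctance $u$ is $s(u)=1/\mu(e^{-u})$. This function is increasing, bounded and Lipschitz, and $s'$ is bounded away from zero on $[0,2]$. The \emph{waste} of a task $j$ claimed by agent $i$ is $s(T_{ji})-s(\min_{i'}T_{ji'})$.

\begin{lem}
\label{lem:waste}
If a policy is stable or has finite cost, then along a sequence $t\to\infty$ the expected waste of the tasks claimed by slot $t$ is at most $n\epsilon t+o(t)$. This holds even if the principal observes the interests.
\end{lem}

\begin{prop}
\label{prop:informed}
A principal who observes the interests cannot achieve stability when $\lambda>\lambda^*$. She can achieve $C=O(\log(1/\epsilon))$ as $\epsilon\downarrow0$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:basic} for both statements.
\end{IEEEproof}

An uninformed principal who uses only ordinary routing assigns each task independently of its interests. She is therefore limited to $\lambda\le n/\E[1/\mu(Y_1)]$, which is strictly less than $\lambda^*$.

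\subsection{The price of information asymmetry}

In the two main theorems, $c$, $\nu$ and $\epsilon_0$ are positive constants that depend only on $n,f,\mu$.

\begin{thm}
\label{thm:cost}
Assume (A1), (A2) and $0<\epsilon<\epsilon_0$. Every policy has $C\ge c\,\epsilon^{-5/8}$, and some stable policy has
\[
C\le\epsilon^{-5/8}\log^\nu(1/\epsilon).
\]
\end{thm}

\begin{thm}
\label{thm:pool}
Assume (A1), (A2) and $0<\epsilon<\epsilon_0$. Every stable policy has $L\ge c\,\epsilon^{-3/4}$. Under some stable policy, the pool holds at most $\epsilon^{-3/4}\log^\nu(1/\epsilon)$ tasks at the end of every slot.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:lower} for the lower bounds. The upper bounds follow from Proposition~\ref{prop:policy} below.
\end{IEEEproof}

The idea of the lower bounds is as follows. Lemma~\ref{lem:waste} forces the principal to resolve differences in reluctance of about $\delta=\sqrt\epsilon$. Choices are unchanged when one agent's scale is stretched monotonically. Over $m$ slots, a shift by $\delta$ inside a window of width about $m\delta^2$ is statistically invisible, unless about $1/\delta$ waiting tasks have their floors in that window and some of them are consumed. The principal must hold such tasks in most windows, and her supply of unimportant tasks to replace them is limited.

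\subsubsection*{Example}
Take two agents with independent uniform interests and $\mu(y)=\frac15+\log(1+y)$, as in \cite{SJV}. Ordinary uninformed routing supports about $1.0$ task per slot, and $\lambda^*\approx1.3$. Menus close this gap entirely. Diversity of interests can therefore benefit a principal who never observes them.

\section{Principal's role: Calibrating the agents}

The policy imitates a descending auction. In each round, every agent claims the tasks whose reluctance is below a common level, and the level then rises by a step $v$. Since the principal does not see values, she must estimate when an agent has reached the level. She does so by counting claims and by comparing each new batch of tasks with slowly moving groups of older tasks, the markers.

\subsection{The marker policy}

Let $N=q^4$ for Theorem~\ref{thm:cost} and $N=q^2$ for Theorem~\ref{thm:pool}, where $q$ is the least integer that gives $N\ge\epsilon^{-1/2}$. Put
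\begin{gather*}
h=\lceil\log(1/\epsilon)\rceil,\qquad K=hN,\qquad v=1/K,\qquad J=h^3,\\
M=h^{13}K,\qquad m=qM,\qquad \eta=2/q^2,\qquad B=h^{18}qK^3.
\end{gather*}
Then $v^2\le\epsilon/h^2$ and $\epsilon=o(v)$.

\subsubsection{Queues}
Time is divided into \emph{blocks} of $B$ slots and \emph{epochs} of $K^6$ blocks. Each agent has a main queue and a reserve queue. Every $K^2$th slot is devoted to the reserve queues, which are first-come first-served. All other slots are devoted to the main queues, which are served by importance. At the start of each block, the agents are ranked by the number of tasks in their main queues, fewest first.

To \emph{dump} a task is to assign it to the reserve queue of agent 1. At the end of an epoch the pool is dumped, each main queue is moved to its owner's reserve queue, and the policy restarts.

\subsubsection{Stages and markers}
The pool is organized in stages $r=0,\dots,J-1$. Stage $r$ handles reluctances between $r/h$ and $(r+1)/h$. Arrivals are the inputs of stage $0$, and tasks leaving the last stage are dumped.

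Whenever a stage has $m+M/q$ inputs waiting, it takes them and at once runs its next \emph{pass}. Its passes are numbered $p=1,2,\dots$. Each task taken is tested for $X\le(r+1)\eta$. The first $M/q$ that satisfy the test go to a store, and the other $m$ tasks form the \emph{batch}. After every $q$th pass, the $M$ tasks in the store become a \emph{marker}. A marker formed after pass $p'$ has \emph{age} $p-p'$ in pass $p$. A \emph{group} is a batch or a marker, and its size is its number of unclaimed tasks.

\subsubsection{Passes}
Pass $p$ has rounds $k=1,\dots,\min(N,p-q)$. The menu in round $k$ consists of the batch and all markers of the stage of age at least $k$. The agents take turns in ranked order. In his turn, agent $i$ is offered the menu repeatedly until an estimate $\hat V_i$, defined next, reaches $kv$. The tasks that he claims join his main queue.

If $p<N+q$, the rest of the batch is then dumped. Otherwise the rest of the batch, and of the marker of age $N$ if there is one, become inputs of the next stage.

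\subsubsection{Estimates}
Each $\hat V_i$ is $0$ at the start of a pass. A claim by agent $i$ from a group $G$ earns the \emph{credit}
\begin{equation}
\frac1{|G|\hat\gamma},\qquad \hat\gamma=\gamma_i(r/h+\hat V_1,\dots,r/h+\hat V_n),
\end{equation}
with all quantities taken just before the offer. A credit from the batch is added to $\hat V_i$ at once.

The markers correct the errors that accumulate in this sum. For each stage and agent, form a graph whose vertices are the pairs $(p,k)$ such that pass $p$ has a marker of age $k$, with $1\le k\le N$. All pairs with second coordinate at most $0$ are identified with one further vertex, the \emph{source}. Two labeled edges enter $(p,k)$:
\begin{itemize}
\item a \emph{batch edge} from $(p,k-q)$, labeled with the agent's credits from the batch in rounds $k-q+1,\dots,k$ of pass $p$;
\item a \emph{marker edge} from $(p-1,k-1)$, labeled with his credits from that marker in pass $p$.
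\end{itemize}
Trace a random path back from $(p,k)$ to the source as follows. Draw $\pi$ uniformly from $[0,1]$. At each step, independently given $\pi$, take the batch edge with probability $\pi$ and the marker edge otherwise. If $(p,k)$ is a vertex, then after the turn of agent $i$ in round $k$ of pass $p$, his estimate $\hat V_i$ is \emph{reset} to the expected sum of the labels on this path.

The epoch is \emph{aborted} if fewer than $M/q$ tasks satisfy a test, or if a group falls below half its initial size. The pool and all remaining arrivals of the epoch are then dumped.

\subsection{Performance}

\begin{lem}
\label{lem:accuracy}
There is $\Delta=O(v/h)$ for which the following holds in an epoch with overwhelming probability. The epoch is not aborted, and no task leaves the last stage. Whenever agent $i$ claims task $j$ in round $k$ of a pass of stage $r$, we have, with $d=rN+k$,
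\begin{equation}
\label{eq:accuracy}
T_{ji}\le dv+\Delta,\qquad
T_{ji'}>\begin{cases}(d-1)v-\Delta&\text{for all }i',\\ dv-\Delta&\text{for }i'\text{ ranked before }i.\end{cases}
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:accuracy}.
\end{IEEEproof}

\begin{prop}
\label{prop:policy}
For small $\epsilon$, the marker policy is stable. Its pool holds $\tilde O(qN+N^2/q)$ tasks at the end of every slot, and its cost is $\tilde O(qN+N^2/q^3)$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:policy}.
\end{IEEEproof}

Apart from logarithms, a batch has $qN$ tasks, and the markers hold $N^2/q$ tasks of importance $q^{-2}$. With $N=q^4$ the cost is $\tilde O(N^{5/4})=\tilde O(\epsilon^{-5/8})$. With $N=q^2$ the pool is $\tilde O(N^{3/2})=\tilde O(\epsilon^{-3/4})$. These are the upper bounds in Theorems~\ref{thm:cost} and~\ref{thm:pool}.

\section{Conclusion}

In the model studied here, the agents' habit of taking the most interesting task first conveys enough information to reach the full-information capacity. The principal pays for her ignorance in delay, with exponent $5/8$, and in unassigned tasks, with exponent $3/4$. A backlog of unimportant tasks is useful to her, because it stores the calibration between the agents' scales.

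The results are asymptotic, and we have not optimized the logarithmic factors. They assume symmetric agents who always claim their favorite task. Assumption (A1) excludes the perfectly diverse agents and the correlated Gaussian copulas considered in \cite{SJV}. Those cases, and agents who choose strategically, remain open.

\appendices

\section{Proofs of Lemmas~\ref{lem:offer} and~\ref{lem:waste} and Proposition~\ref{prop:informed}}
\label{app:basic}

\emph{Lemma~\ref{lem:offer}.} The likelihood of the record depends on an unclaimed $\mathbf T_j$ only through the factor $\ind\{\mathbf T_j>\mathbf a_j\}$. This gives (i).

For (ii), put $y_k=e^{-a_k}$. Then $\gamma_i(\mathbf a)$ is the average of $f$ over the face of the box $\prod_k[0,y_k]$ with $i$th coordinate $y_i$, divided by the average of $f$ over the box. Rescaling the box to the unit cube shows that both averages are Lipschitz in $\mathbf y$. Both lie between positive constants, and $|dy_k/da_k|\le e^{-x}$ for $a_k\ge x$. The conditional hazard rate of $T_1$ is the same ratio in one dimension.

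For (iii), the pair $(j^*,V)$ has density $g_{j^*}(V)\exp(-\sum_jz_j)$. Multiplying by the exponential in \eqref{eq:exp} gives the density for hazard rates $e^{w_j}g_j$, which integrates to one. If $V'$ is the minimum of the variables other than the $j$th, both sides of \eqref{eq:comp} equal $\E\int_0^{V'}\psi(u)g_j(u)\exp(-\int_0^ug_j)\,du$.

\emph{Lemma~\ref{lem:waste}.} Let $Q(t)$ be the number of tasks present at the end of slot $t$. At most $nt$ units of work have been done, and the mean residual service time of a task is bounded. So the claimed tasks have expected total service time at most $nt+O(\E Q(t))$. The expected sum of $s(\min_iT_{ji})$ over them is at least $n\lambda t/\lambda^*-O(\E Q(t))$. The expected waste is therefore at most $n\epsilon t+O(\E Q(t))$.

A stable policy has finite cost. Under finite cost, the expected importance present is bounded along a sequence $t\to\infty$, say by $\Gamma$. Along it, $\E Q(t)\le\lambda xt+\Gamma/x$ for every $x>0$, so $\E Q(t)=o(t)$.

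\emph{Proposition~\ref{prop:informed}.} The last argument applies also for $\epsilon<0$, and waste is nonnegative. This proves the first statement. For the second, route each task to its most interested agent and serve by importance. The work of importance above $x$ that reaches an agent in a slot has mean $(1-x)(1-\epsilon)$ and bounded variance. By Kingman's bound, the expected number of such tasks present is $O(1/(x+\epsilon))$. Integrating over $x\in[0,1]$ gives the cost.

\section{Proof of the lower bounds in Theorems~\ref{thm:cost} and~\ref{thm:pool}}
\label{app:lower}

The symbols $m$ and $\eta$ are redefined in this appendix. Let $A$ be a large constant. Implied constants do not depend on $A$, and $\epsilon$ is small given $A$.

\subsection{Periods and windows}

Put $\delta=A\sqrt\epsilon$ and
\[
m=\begin{cases}\lceil(A\delta)^{-5/4}\rceil&\text{for Theorem~\ref{thm:cost}},\\ \lceil A^{-1}\delta^{-3/2}\rceil&\text{for Theorem~\ref{thm:pool}},\end{cases}
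\qquad \frac1\ell=\Big\lceil\frac1{A^2m\delta^2}\Big\rceil,\qquad\kappa=\lceil Am\ell\rceil.
\]
In both cases $\ell\to0$, $\delta/\ell\to0$ and $m\ell\to\infty$.

For Theorem~\ref{thm:cost}, call a task \emph{cheap} if $X\le\eta=1/(Am\ell)$, let the \emph{weight} of the pool be its total importance, and suppose that $\lambda C\le m/A$. For Theorem~\ref{thm:pool}, call no task cheap, let the weight of the pool be its size, and suppose that the policy is stable with $L\le m/A$. It suffices to derive a contradiction in each case.

By Lemma~\ref{lem:waste}, there are arbitrarily large $t$ with expected waste at most $2n\epsilon t$. Cut the first $t$ slots into consecutive \emph{periods} of $m$ slots, ignoring incomplete ones at the two ends. Choose the offset so that the expected weight of the pool, averaged over the starts or over the ends of periods, is at most $2m/A$. Cut $[0,1]$ into open \emph{windows} of length $\ell$. We write $\langle\cdot\rangle$ for the average over all slots $\tau$ in the periods and all windows $I$.

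Fix $\tau$ and $I$. With probability bounded away from zero, slot $\tau$ has an arrival and its first arrival has $X\ge\frac12$. We then call that task \emph{tagged}. Consider the following events in the period containing $\tau$.
\begin{itemize}
\item[$G_1$:] There is a tagged task, and it is unclaimed at the end of the period.
\item[$G_2$:] Agent 1 makes at least $\kappa$ claims with values in $I$.
\item[$G_3$:] Agent 1 claims a cheap task with value in $I$.
\end{itemize}
Let $G$ be their union. The bound on the weight gives $\langle\P(G_1)\rangle=O(1/A)$. In expectation, at most $\lambda t$ tasks are claimed, and for Theorem~\ref{thm:cost} at most $\lambda\eta t$ cheap ones. Markov's inequality gives $\langle\P(G_2)\rangle=O(m\ell/\kappa)$ and $\langle\P(G_3)\rangle=O(1/A)$.

Let $n_I$ count the tasks in the pool at the start of the period that are not cheap and have $a_{j1}\in I$. For Theorem~\ref{thm:cost}, $\delta\langle\E n_I\rangle\le2\delta\ell m/(A\eta)=O(A^4m^4\delta^5)$. For Theorem~\ref{thm:pool}, $\delta\langle\E n_I\rangle\le2\delta\ell m/A=O(Am^2\delta^3)$. Our parameters thus give, in both cases,
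\begin{equation}
\label{eq:small}
\langle\P(G)\rangle+\delta\langle\E n_I\rangle+\kappa\delta^2/\ell^2=O(1/A).
\end{equation}

Let $\P_{\mathbf u}$ be the law given that there is a tagged task and that its reluctance vector is $\mathbf u$. Let $G'$ be the event that $G_1$ occurs, or that $G_2$ or $G_3$ is brought about by claims preceding that of the tagged task.

Take $\mathbf u\in[0,2]^n$ and replace it by any $\mathbf u'\in(2,\infty)^n$, keeping all other randomness. The tagged task still loses every offer that it lost before. So the two runs agree until it is claimed in the first run, and $\P_{\mathbf u}(G')\le\P_{\mathbf u'}(G)$. Since $(2,\infty)^n$ has positive prior probability, averaging over $\mathbf u'$ gives
\begin{equation}
\label{eq:palm}
\P_{\mathbf u}(G')=O(\P(G))\qquad\text{for all }\mathbf u\in[0,2]^n.
\end{equation}

\subsection{Two hypotheses}

Let $\mathcal U_I$ be the set of $\mathbf u$ with $u_1$ in the middle third of $I$, with $u_2-u_1\in[\delta/3,2\delta/3]$, and with $u_i\in[1,2]$ for $i\ge3$. For $\mathbf u\in\mathcal U_I$, let $\mathbf u^+$ be $\mathbf u$ with $u_1$ increased by $\delta$. Agent 1 is the best agent under $\mathbf u$, and agent 2 under $\mathbf u^+$.

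Let $e(\mathbf u)$ be the $\P_{\mathbf u}$-probability that an agent other than 1 claims the tagged task within the period. Let $e^+(\mathbf u)$ be the $\P_{\mathbf u^+}$-probability that agent 1 does. We show that
\begin{equation}
\label{eq:twopoint}
e(\mathbf u)+e^+(\mathbf u)\ge1-O(\P(G))-O\Big(\sqrt{\kappa\delta^2/\ell^2+\delta\,\E n_I}\Big).
\end{equation}

Condition on the record at the start of the period, on the principal's randomization, and on the arrivals and importances in the period. Condition also on coordinates $2,\dots,n$ of the untagged tasks that are in the pool at the start or arrive in the period. By Lemma~\ref{lem:offer}, the first coordinates of these tasks are independent. The hazard rate $g_j$ of $T_{j1}$ vanishes below the initial floor, which we call $a_j$. Above it, $g_j$ is uniformly Lipschitz and lies between positive constants.

Define $\P^\circ_{\mathbf u}$ and $\P^\circ_{\mathbf u^+}$ by setting the hazard rates of cheap tasks to zero on $I$. To couple these with the true laws, realize $T_{j1}$ as the first point of a Poisson process of intensity $g_j$, and delete the points in $I$ for cheap tasks. This changes only the reluctances of cheap tasks that lie in $I$, and it increases them. The two runs therefore agree until $G_3$ occurs in the true run.

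The \emph{transcript} lists the offers of the period, the tasks claimed, their service times, and the values of the offers to agent 1. It stops at the claim of the tagged task, at the $\kappa$th claim by agent 1 with value in $I$, or at the end of the period, whichever is first. Let $F$ be the event that it shows agent 1 claiming the tagged task. The coupling gives
\begin{equation}
\label{eq:couple}
\P^\circ_{\mathbf u}(F)\ge1-e(\mathbf u)-\P_{\mathbf u}(G'),\qquad
\P^\circ_{\mathbf u^+}(F)\le e^+(\mathbf u)+\P_{\mathbf u^+}(G').
\end{equation}

\subsection{Stretching the scale of agent 1}

Let $\phi$ be the identity outside $I$, equal to $z+\delta$ at points $z$ in the middle third of $I$, and linear on the two outer thirds. It is increasing, with $0\le\phi(z)-z\le\delta$ and $|\phi'-1|\le3\delta/\ell$.

Let $P$ be the conditional law of the transcript under $\P^\circ_{\mathbf u}$. Let $\tilde P$ be its conditional law under $\P^\circ_{\mathbf u^+}$, after $\phi^{-1}$ is applied to all its values. This map preserves the choices of agent 1, the stopping rule and the event $F$.

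Under both laws the tagged task has first coordinate $u_1$, and the cheap tasks have the same hazard rates. There are only two differences. Under $\tilde P$, any other task has hazard rate $\tilde g_j=\phi'\cdot(g_j\circ\phi)$. Also, a claim by agent 1 at value $z$ has mean service time $s(\phi(z))$ instead of $s(z)$.

For an untagged task $j$ that is not cheap, let $b_j$ be the largest value in the transcript of an offer to agent 1 that included it, or $0$ if there is none. Let $\chi_j$ indicate that he claimed it. This task contributes the factor $g_j(b_j)^{\chi_j}\exp(-\int_0^{b_j}g_j)$ to the likelihood under $P$, and the same factor with $\tilde g_j$ under $\tilde P$. At most $\kappa$ service times have different laws, and these are geometric laws whose parameters differ by $O(\delta)$. Hence the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(P\|\tilde P)\le O(\kappa\delta^2)+\E_P\sum_j\Big[\chi_j\log\frac{g_j(b_j)}{\tilde g_j(b_j)}+\int_0^{b_j}(\tilde g_j-g_j)\Big].
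\]

Below the floor, $\int_0^{a_j}\tilde g_j=\int_{a_j}^{\phi(a_j)}g_j=O(\delta)\ind\{a_j\in I\}$. Above it, $\tilde g_j=\rho_jg_j$, where $\rho_j=1$ outside $I$ and $\rho_j=1+O(\delta/\ell)$ on $I$. Summing \eqref{eq:comp} over the offers gives
\[
\E_P\int_0^{b_j}(\rho_j-1)g_j=\E_P[\chi_j(\rho_j(b_j)-1)].
\]
At most $\kappa$ tasks have $\chi_j=1$ and $b_j\in I$, so
\begin{align*}
\mathrm{KL}(P\|\tilde P)&\le O(\kappa\delta^2+\delta n_I)+\E_P\sum_j\chi_j\big(\rho_j(b_j)-1-\log\rho_j(b_j)\big)\\
&=O(\kappa\delta^2/\ell^2+\delta n_I).
\end{align*}
Pinsker's inequality gives $|P(F)-\tilde P(F)|\le(\mathrm{KL}(P\|\tilde P)/2)^{1/2}$. We remove the conditioning with Jensen's inequality, noting that $n_I$ is independent of the tagged task. Together with \eqref{eq:palm} and \eqref{eq:couple}, this proves \eqref{eq:twopoint}.

\subsection{The contradiction}

Each error counted by $e$ or $e^+$ causes waste $\Omega(\delta)$. The sets $\mathcal U_I$ and their shifts are pairwise disjoint, and each has volume $\ell\delta/9$. There are $1/\ell$ windows, and the density of $\mathbf T$ is bounded below on $[0,2]^n$. By \eqref{eq:small}, \eqref{eq:twopoint} and Jensen's inequality, the tagged tasks alone have expected waste at least
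\[
(t-2m)\,\Omega(\delta^2)\,\big(1-O(A^{-1/2})\big).
\]
Since $\delta^2=A^2\epsilon$, this exceeds $2n\epsilon t$ when $A$ and $t$ are large. This is the required contradiction.

\section{Proof of Lemma~\ref{lem:accuracy}}
\label{app:accuracy}

Put $\sigma=v/h^4$. For a constant $c_1$ fixed below, define $\Delta_0=0$ and
\begin{equation}
\label{eq:Delta}
\Delta_{r+1}=\Delta_r+\sigma+c_1e^{-r/h}\Delta_{r+1}/h.
\end{equation}
Since $\sum_re^{-r/h}/h\le2$, we have $\Delta:=\Delta_J=O(J\sigma)=O(v/h)$.

In stage $r$ we measure values and floors relative to $r/h$. The \emph{level} $V_i$ is the value of the latest offer to agent $i$ in the current pass, and is $-\Delta_r$ before the first one. Menus shrink during a pass, so the successive values of an agent's offers increase.

\subsection{Four likely events}

With overwhelming probability an epoch has at most $2\lambda K^6B$ arrivals. The union bounds below therefore involve only polynomially many events in $1/\epsilon$. Each of the following holds throughout the epoch with overwhelming probability.

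\emph{(E1) Every test yields at least $M/q$ tasks.} The policy uses the importance of an unclaimed task only through the tests. Given everything that it has used so far, a task tested in stage $r$ is either known to have $X\le r\eta$, or has $X$ independently uniform on $(r\eta,1]$. The number that satisfy the test thus dominates a binomial variable of mean $m\eta=2M/q\ge h^{13}$. Apply Chernoff's bound.

\emph{(E2) When a group is formed, more than half its tasks have $T_{ji}>a_{ji}+2/h$ for all $i$.} By Lemma~\ref{lem:offer}(i) and (ii), each has this property independently with probability $1-O(1/h)$.

\emph{(E3) No offer in a pass has a value more than $\sigma$ above that agent's largest floor in the batch.} The batch has at least $m/2$ tasks, so the failure probability for one offer is $\exp(-\Omega(m\sigma))$. Here $m\sigma=qh^9$.

The fourth event needs notation. At any moment, $\hat V_i=\sum_e\theta_e\hat Z_e$. Here $\hat Z_e$ is the label of edge $e$, and $\theta_e$ is the probability that the random path from the last reset in this pass uses $e$. We include, with $\theta_e=1$, an \emph{open} batch edge that carries the credits since that reset. If there has been no reset, the open edge starts at the source and is the only edge.

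After $d$ steps of the random path, continued beyond the source if necessary, the number of batch steps is uniform on $\{0,\dots,d\}$. So the edges that can occur as step $d+1$ have $\theta_e\le1/(d+1)$, and their weights sum to at most one. Each edge can occur at only one step, and a path has at most $N$ steps. Therefore
\begin{equation}
\label{eq:energy}
\sum_e\theta_e^2\le2+\log N=O(h).
\end{equation}

An edge $e$ corresponds to a group $G$ and a stretch of offers to agent $i$. Let $m_e\in\{m,M\}$ be the initial size of $G$. With $V$ and $z_j$ as in Lemma~\ref{lem:offer}(iii), and sums over these offers, put
\[
Z_e=\sum_{\text{offers}}\frac1{|G|\hat\gamma}\sum_{j\in G}z_j,\qquad
R_e=\sum_{\text{offers}}\frac1{|G|}\sum_{j\in G}(V-a_{ji})^+.
\]

\emph{(E4) With $\alpha=h^3/\sigma$, at all times}
\begin{equation}
\label{eq:mart}
\Big|\hat V_i-\sum_e\theta_eZ_e\Big|\le\frac{h^2}\alpha+O(\alpha)\sum_e\theta_e^2\frac{Z_e}{m_e}.
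\end{equation}
To see this, fix the stage, the agent, the pass and the vertex of the last reset. The weights $\theta_e$ are then deterministic. In an offer to agent $i$, give the tasks of a group that currently belongs to edge $e$ the weight $w_j=\pm\alpha\theta_e/(|G|\hat\gamma)$, with one fixed sign. Give all other tasks weight zero. These weights are known before the offer, and $|w_j|=O(\alpha/M)=o(1)$.

By \eqref{eq:exp}, the product over offers of $\exp(w_{j^*}-\sum_j(e^{w_j}-1)z_j)$ is a nonnegative martingale of mean one. It ever exceeds $e^{h^2}$ with probability at most $e^{-h^2}$. Taking logarithms, using $e^w-1\le w+w^2$, and considering both signs gives \eqref{eq:mart}.

\subsection{The induction}

Assume (E1)--(E4). Suppose that all inputs of stage $r$ have floors $a^0_{ji}\in[-\Delta_r,\Delta_r]$, which is true for $r=0$. Write $\Delta'=\Delta_{r+1}$. We prove by induction over the offers and resets of the stage that
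\begin{equation}
\label{eq:inv}
|\hat V_i-V_i|\le\Delta'-\sigma/2\qquad\text{for all }i.
\end{equation}
It holds at the start of each pass. Suppose that it has held so far, and consider the state after the next offer or reset.

\emph{Completed turns.} A credit from the batch is $O(1/m)\le\sigma/2$. By \eqref{eq:inv}, a turn in round $k$ that starts with $\hat V_i<kv$ ends with
\begin{equation}
\label{eq:turn}
|V_i-kv|\le\Delta'.
\end{equation}
Even after a reset, the agent's next turn then starts with $\hat V_i\le kv+2\Delta'<(k+1)v$. So \eqref{eq:turn} holds for every turn completed before the present step.

The floors in the batch are $\max(a^0_{ji},V_i)$, and so lie within $3\Delta'$ of the estimates. By (E3), every offer so far, including a new one, has a value within $4\Delta'$ of the estimate that preceded it. All values are thus below $3/(2h)$. The tasks described in (E2) are not claimed, so no group has fallen below half its size.

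\emph{The sums $R_e$ telescope.} Assign to each completed vertex the level at the end of its turn. Assign $-\Delta_r$ to the source, and the current level to the end of the open edge. Levels are nondecreasing along batch edges, and by \eqref{eq:turn} also along marker edges.

During the offers of an edge, the floors of its group are $\max(a^0_{ji},\xi)$, where $\xi$ rises from the level of the edge's tail to that of its head. If an offer raises $\xi$ to $\xi'$, then $(V-a_{ji})^+$ is the length of $[\xi,\xi']\cap[a^0_{ji},\infty)$. This lies between the length of $[\xi,\xi']\cap[\Delta_r,\infty)$ and $\xi'-\xi$. Summing along any path from the source to the present gives
\begin{equation}
\label{eq:tele}
\Big|\sum_{e\in\text{path}}R_e-V_i\Big|\le\Delta_r.
\end{equation}
The same bounds show that $R_e=O(v)$ on marker edges, that $R_e=O(qv)$ on batch edges, and that the sum along a path is $O(1/h)$.

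\emph{Comparing $Z_e$ with $R_e$.} The term $z_j$ integrates $\gamma_i$ over a segment of length $(V-a_{ji})^+$. For a task in the batch, this segment lies within $O(\Delta')$ of the point at which $\hat\gamma$ is evaluated. By Lemma~\ref{lem:offer}(ii), a batch edge has $|Z_e-R_e|=O(e^{-r/h}\Delta')R_e$.

A marker of age $k$ begins the pass with all floors within $\Delta'$ of $(k-1)v$. In round $k$ its floors are within $3\Delta'$ of the estimates, so the same comparison applies. By \eqref{eq:turn}, the earlier rounds contribute at most $2\Delta'$ to $R_e$, all of it in round $k-1$. In that round the segments lie within $O(v)$ of the estimates. Hence a completed marker edge has $|Z_e-R_e|=O(e^{-r/h}\Delta'v)$.

A path has at most $N$ marker edges, and $Nv=1/h$. For a suitable constant $c_1$, therefore,
\begin{equation}
\label{eq:bias}
\sum_{e\in\text{path}}|Z_e-R_e|\le c_1e^{-r/h}\Delta'/h.
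\end{equation}
These estimates used only $\Delta_r+\sigma\le\Delta'=o(v)$, so the choice of $c_1$ in \eqref{eq:Delta} is not circular.

\emph{Closing the induction.} Since $m=qM$, every edge has $Z_e/m_e=O(v/M)$. By \eqref{eq:energy}, the right side of \eqref{eq:mart} is $\sigma/h+O(\alpha hv/M)=O(\sigma/h)$. Averaging \eqref{eq:tele} and \eqref{eq:bias} over the random path, and using \eqref{eq:Delta}, gives
\[
|\hat V_i-V_i|\le\Delta_r+c_1e^{-r/h}\Delta'/h+O(\sigma/h)\le\Delta'-\sigma/2.
\]
This proves \eqref{eq:inv}, and hence \eqref{eq:turn} for all turns.

Taking $k=N$ shows that the outputs of the stage have floors within $\Delta_{r+1}$ of $1/h$. This is the hypothesis for stage $r+1$, so the argument covers all stages.

A task claimed in a turn has reluctance at most the final level of that turn. It lost all earlier offers of the pass, and it entered the stage with floors at least $-\Delta$. Thus \eqref{eq:turn} gives \eqref{eq:accuracy}. Finally, a task leaving the last stage would have reluctances above $J/h-\Delta\ge h^2-1$ on the original scale. With overwhelming probability the epoch has no such task.

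\section{Proof of Proposition~\ref{prop:policy}}
\label{app:policy}

At the end of a slot, a stage holds fewer than $2m$ inputs, a store, and at most $N/q$ markers. Stores and markers contain only tasks with $X\le J\eta$. So the number of tasks in the pool with importance above $x$ is at most
\[
U(x)=2Jm+J(N/q+1)M\,\ind\{x<J\eta\}.
\]
This gives the pool bound, and $\int_0^1U=\tilde O(qN+N^2/q^3)$. It remains to bound the queues. Apart from the contents of the reserve queues, the epochs are i.i.d.

\subsection{A good epoch}

Using one uniform variable per task, realize geometric service times $S_j(u)$ of mean $s(u)$ that are nondecreasing in $u\in[0,\infty]$. Agent $i$ needs $S_j(T_{ji})$ slots for task $j$. Let $\bar S_j$ be the largest $S_j(T_{ji})$ among agents with $T_{ji}\le\min_{i'}T_{ji'}+2v$.

Call a task \emph{close} if its two smallest reluctances differ by at most $2v$. This has probability $O(v)$, so
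\begin{equation}
\label{eq:Sbar}
\E\bar S_j=n/\lambda^*+O(v^2).
\end{equation}
Call it \emph{doubtful} if it is close and some reluctance lies within $\Delta$ of a multiple of $v$. The density of $\mathbf T$ is at most a constant times that of i.i.d.\ exponentials, so this has probability $O(v\cdot\Delta/v)=O(\Delta)$.

Given a ranking, the \emph{ideal rule} assigns a task to the agent with the least $\lceil T_{ji}/v\rceil$, and breaks ties in favor of the earlier agent. Under \eqref{eq:accuracy}, a task claimed in a pass goes to an agent whose reluctance is within $2v$ of the minimum. Unless the task is doubtful, he is the agent chosen by the ideal rule.

Call the epoch \emph{good} if the following hold.
\begin{itemize}
\item The conclusions of Lemma~\ref{lem:accuracy} hold, and $S_j(\infty)\le h^2$ for all tasks.
\item Over the arrivals in any interval of $w$ slots, the following sums are within $h^2\sqrt w$ of their means: the sum of $\bar S_j$, the number of doubtful tasks, and the work that the ideal rule gives to each agent under each ranking.
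\end{itemize}
By Bernstein's inequality and a union bound, the epoch is good with overwhelming probability. The total work of an epoch has fourth moment polynomial in $1/\epsilon$. By the Cauchy--Schwarz inequality, epochs that are not good contribute $o(1)$ to the first and second moments used below.

\subsection{Total work in the main queues}

Put $D=Bv=h^{18}qK^2$, and consider a good epoch. The pool and the batches dumped in the early passes together contain work $O(h^2JNm)=O(D/h)$. We use \eqref{eq:Sbar}, the bound $h^2\sqrt w\le\epsilon w+h^4/\epsilon$, and the relations $v^2=o(\epsilon)$ and $h^4/\epsilon=o(D)$. They show that the work joining the main queues in any $w$ consecutive slots is at most
\begin{equation}
\label{eq:total}
n(1-v^2)w+D.
\end{equation}

Let $\omega_l$ be the mean work per slot that the ideal rule gives to the agent ranked $l$th. Interchanging the reluctances of the agents ranked $l$ and $l+1$ preserves the law of a task, by (A1). It maps the tasks won by $l+1$ onto the tasks won by $l$ without a tie with $l+1$, and it preserves the winner's service time. The tasks won by $l$ with such a tie have probability $\Theta(v)$. Hence $\omega_l-\omega_{l+1}=\Theta(v)$. Also $\sum_l\omega_l=n+O(\epsilon)$, and $\epsilon=o(v)$. Therefore
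\[
\omega_l=1+O(v),\qquad \omega_1+\dots+\omega_k\ge k+\Omega(v)\quad(1\le k<n).
\]

In any $w$ consecutive slots of a block, the agent ranked $l$th receives work $\omega_lw+o(D)$. Indeed, the pool and the dumped batches account for $O(D/h)$. The doubtful tasks number $O(\Delta B+h^2\sqrt B)$. To bound their work, we add one requirement to the definition of a good epoch: the same concentration holds for the sum of $S_j(\infty)$ over doubtful tasks. This too has overwhelming probability, and makes their work $O(\Delta B+h^2\sqrt B)=o(D)$. The remaining fluctuation is at most $h^2\sqrt B=o(D)$.

There are two consequences. Within a block, the workload $W_i$ of each main queue varies by $O(D)\le hD$. Over a whole block, the first $k<n$ agents together receive work at least $kB$.

Put $\beta_k=h^{3(n-k+1)}D$ and
\[
\Phi=\max_{\mathcal A\subseteq\{1,\dots,n\}}\Big(\sum_{i\in\mathcal A}W_i-\beta_1-\dots-\beta_{|\mathcal A|}\Big)\ge0.
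\]
Suppose that at the end of a block the maximum is attained by a set $\mathcal A$ of size $k\ge1$. Removing or adding one agent shows that $W_i\ge\beta_k$ on $\mathcal A$ and $W_i\le\beta_{k+1}$ off $\mathcal A$. The main queues of $\mathcal A$ were therefore never empty during the block.

If $k<n$, each of these queues began the block with at least $(\beta_k-hD)/h^2$ tasks. Each other queue began with at most $\beta_{k+1}+hD$ tasks, which is fewer. So $\mathcal A$ was ranked last, and the other agents received work at least $(n-k)B$.

Let $\Lambda$ be the total work received in the block. In either case, the workload of $\mathcal A$ rose by at most $\Lambda-n(1-v^2)B$. It follows that
\[
\Phi_{\text{end}}\le\big(\Phi_{\text{start}}+\Lambda-n(1-v^2)B\big)^+.
\]
The epoch starts with $\Phi=0$, so \eqref{eq:total} gives $\Phi\le D$ at the ends of all blocks. Throughout a good epoch, then,
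\begin{equation}
\label{eq:work}
\sum_iW_i=\tilde O(D)=\tilde O(qN^2).
\end{equation}

\subsection{Importance in the main queues}

The number of tasks in a queue is at most its workload. The total importance is the integral over $x\in[0,1]$ of the number of tasks with $X>x$. By \eqref{eq:work}, the range $x<hv$ contributes $\tilde O(qN)$.

Fix $x\ge hv$ and an agent $i$. In a good epoch, the work with $X>x$ that he receives in an interval is at most $h^2U(x)$ plus the sum, over the arrivals in that interval, of
\[
S_j(T_{ji})\,\ind\{X_j>x,\ T_{ji}\le\min\nolimits_{i'}T_{ji'}+2v\}.
\]
The contributions of different slots to this sum are i.i.d. They have bounded variance and mean at most $(1-x)(1+O(v))\le1-v^2-x/2$.

This work has preemptive priority over the rest of the main queue, and any $w$ consecutive slots include at least $(1-v^2)w-1$ main slots. By Lindley's formula and Kingman's bound, its expected workload is at most $h^2U(x)+O(1/x)$. Integrating, the main queues contribute $\tilde O(qN+N^2/q^3)$ to the cost.

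\subsection{The reserve queues}

Let $\Pi_k$ be the work added to a given reserve queue in epoch $k$. These variables are i.i.d. In a good epoch, $\Pi_k=\tilde O(D)=\tilde O(K^{5/2})$, so $\E\Pi_k^2\le K^6$ for small $\epsilon$.

An epoch has at least $K^7$ reserve slots. The backlog $\Psi_k$ at the start of epoch $k$ therefore satisfies $\Psi_{k+1}\le(\Psi_k-K^7)^++\Pi_k$. Kingman's bound gives $\E(\Psi_k-K^7)^+\le1$, and hence $\E\Psi_k=O(K^3)$.

At most $\Pi_k$ tasks enter in epoch $k$, and each stays at most $K^2(\Psi_k+\Pi_k+1)$ slots. Since $\Psi_k$ and $\Pi_k$ are independent, their expected total stay is $O(K^8)$. An epoch has more than $K^9$ slots, so the reserve queues hold $o(1)$ tasks on time average.

Together with the pool bound and \eqref{eq:work}, this proves stability. Adding the contributions of the pool, the main queues and the reserve queues gives $C=\tilde O(qN+N^2/q^3)$.

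\end{document}
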